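\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ins}{{\rm in}}
\newcommand{\out}{{\rm out}}

\title{Brauer's Theorem for Matrix Laurent Series:\\
Jordan Structure and Least Partial Indices\\ of the Shifted Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bini and Meini extended Brauer's theorem to a nondegenerate $n\times n$
matrix Laurent series $A(z)$, shifting fewer than $n$ eigenvalues at a time.
We shift any finite number of eigenvalues, from the right and from the left
at once, under a compatibility condition on the two sets of Jordan chains.
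We describe the Jordan chains after a one-sided shift. For every attainable
Jordan form of the new eigenvalues such that the shifted function $\wt A(z)$
is invertible on the unit circle, we give formulas for the least partial
indices, in the majorization order, of its two Wiener--Hopf factorizations,
and we prove that one shift attains both. This yields necessary and
sufficient conditions for the existence of a shift such that $\wt A(z)$ and
$\wt A(z^{-1})$ both have a canonical factorization. For right shifts of the
eigenvalues on the unit circle, with $A(z)$ analytic near the circle, the
condition is that two block Toeplitz matrices have no nonzero left null
vector in $\ell^2$.
\end{abstract}

\section{Introduction}
A theorem of Brauer \cite{brauer} shows that a rank-one correction, built on
an eigenvector of a matrix, moves the corresponding eigenvalue and leaves the
others in place. Rado's version \cite{perfect} does the same for a set of
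eigenvalues. This idea underlies the shift technique for structured Markov
chains \cite{hmr}, \cite{bms}. Bini and Meini \cite[Theorem 2.4]{bm} gave it
the following functional form.

\begin{thm}\label{th:bm}
Let $A(z)$ be an $n\times n$ matrix Laurent series, analytic in an annulus,
with $\det A(z)\not\equiv0$. Suppose that $\lambda$ lies in the annulus,
$A(\lambda)u=0$, $v^*u=1$ and $\mu\in\C$. Then
$\wt A(z)=A(z)(I+\frac{\lambda-\mu}{z-\lambda}uv^*)$ is analytic in the
annulus, and $\det\wt A(z)=\frac{z-\mu}{z-\lambda}\det A(z)$.
\end{thm}

They also shift $m<n$ eigenvalues with linearly independent (generalized)
eigenvectors, and they combine a right and a left shift of two different
eigenvalues. They prove that a canonical factorization of $A(z)$ survives
when one eigenvalue is moved inside the unit disk. The factorization of
$\wt A(z^{-1})$, which is needed in the Poisson problem for Markov chains, is
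harder. It is considered in \cite{bm} for one eigenvalue of
$z^{-1}A_{-1}+A_0+zA_1$. The Jordan chains of $\wt A(z)$ and the double shift
of a repeated eigenvalue are left open there.

Bini, Latouche and Meini \cite{blm} later obtained canonical or weak canonical
factorizations of $\wt A(z)$ and $\wt A(z^{-1})$ for Quasi-Birth-and-Death
(QBD) processes, including null recurrent ones. In their setting $A(z)$ has
three terms and $1$ is its only eigenvalue on the unit circle. For constant
matrices, the Jordan structure after a shift is studied in \cite{cl},
\cite{bcu}. In system theory, zeros are displaced by rational multipliers
\cite{gkr89}, \cite{bgr}, and Rosenbrock's theorem \cite{rosenbrock} says
which Jordan forms a feedback can produce. For a \emph{given} rational
function, realizations decide whether both canonical factorizations exist
\cite{br} and determine the partial indices \cite{gkr22}.

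Here we ask what a good \emph{choice} of the shift can achieve. We take any
finite set of right Jordan chains and any compatible set of left ones, with no
bound on their number and no independence assumption on the vectors, and we
prescribe the Jordan form of the new eigenvalues. These may lie on either side
of the unit circle. Our main result, Theorem \ref{th:main}, applies whenever
such shifts exist and give functions invertible on the circle. It gives
explicit lower bounds, in the majorization order, for the partial indices of
the two Wiener--Hopf factorizations of $\wt A(z)$, and an upper bound for its
partial multiplicities. It then shows that all these bounds are attained
\emph{at the same time}, by a dense set of shifts. No canonical factorization
of $A(z)$ is assumed. As a consequence, four majorization relations are
necessary and sufficient for some shift to make both factorizations canonical
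(Theorem \ref{th:can}).

The case of most interest in applications is that of eigenvalues on the unit
circle. For $A(z)$ analytic near the circle, Theorem \ref{th:circle} says that
a right shift of these eigenvalues can make both factorizations canonical if
and only if the block Toeplitz matrices $(A_{j-i})$ and $(A_{i-j})$ have no
nonzero left null vector in $\ell^2$. This condition holds for
$A(z)=I-\sum_iz^iP_i$ if the $P_i$ are nonnegative, decay exponentially, have
an irreducible stochastic sum, and $\det A(z)\not\equiv0$. There is no
restriction on the drift, the period or the bandwidth. We also correct the
condition given in \cite[Theorem 4.3]{bm}, which is not sufficient when
$\mu\ne0$.

Several of our tools have a long history. Section \ref{sec:shift} adapts the
calculus of null pairs \cite{bgr}. The link between observability indices and
factorization indices is due to Fuhrmann and Willems \cite{fw}. Feedbacks with
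a prescribed Jordan form are parametrized in \cite{snnp}, \cite{bpz}. The
auxiliary Theorem \ref{th:generic} is related to the partial indices of
triangular matrices \cite{cheb}, \cite{st}, to systems connected in series
\cite{bz}, and to Hecke modifications of vector bundles \cite{am}; we prove it
in full. The contribution of this paper is the simultaneous control of the two
factorizations and of the Jordan structure, together with the criteria that
follow from it.

Section \ref{sec:shift} defines the general shift and describes Jordan chains.
Section \ref{sec:maj} contains the auxiliary results on majorization, and
Section \ref{sec:main} the main theorem. Section \ref{sec:appl} treats
eigenvalues on the unit circle, shifts inside the disk, and shifts to
infinity.

\section{Shifting an arbitrary set of eigenvalues}\label{sec:shift}
Throughout, $A(z)$ is an $n\times n$ function analytic in a connected open set
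$\Omega\subseteq\C$, and $\det A(z)\not\equiv0$. A matrix function is a
\emph{unit} on a set if it is analytic and invertible near that set. The
degree of a rational function is the degree of its numerator minus that of its
denominator; the degree of a vector is the largest degree of an entry. A
rational matrix is \emph{proper} if it is analytic at $\infty$,
\emph{strictly proper} if it vanishes there, and \emph{biproper} if it is a
unit there. For $x\in\mathbb Z^n$ we put $z^x=\diag(z^{x_1},\ldots,z^{x_n})$.

\subsection{Functional formulation}
We call $(X,\Lambda)\in\C^{n\times m}\times\C^{m\times m}$ a \emph{right pair}
of order $m$ for $A(z)$ if the eigenvalues of $\Lambda$ lie in $\Omega$, the
pair is observable (that is, $X$ annihilates no eigenvector of $\Lambda$), and
$A(z)X(zI-\Lambda)^{-1}$ is analytic in $\Omega$. We call $(M,Y)$ a
\emph{left pair} of order $\ell$ if $(Y^\top,M^\top)$ is a right pair of order
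$\ell$ for $A(z)^\top$. The two pairs are \emph{compatible} if
$(zI-M)^{-1}YA(z)X(zI-\Lambda)^{-1}$ is analytic in $\Omega$.

For $B\in\C^{m\times n}$ and $C\in\C^{n\times\ell}$, the \emph{shift} of
$A(z)$ is $\wt A(z)=E(z)A(z)F(z)$, where
\begin{equation}\label{eq:shift}
E(z)=I+C(zI-M)^{-1}Y,\qquad F(z)=I+X(zI-\Lambda)^{-1}B.
\end{equation}
Either order may be zero. If $\ell=0$ we speak of a right shift. The shifts of
\cite[Section 3]{bm} are the right shifts with $m<n$, $B=(\Lambda-S)V^*$ and
$V^*X=I$.

\begin{thm}\label{th:shift}
Given a right and a left pair, $\wt A(z)$ is analytic in $\Omega$ for all
$B,C$ if and only if the pairs are compatible. Moreover,
\[
\det\wt A(z)=\frac{\det(zI-M+YC)}{\det(zI-M)}\,
\frac{\det(zI-\Lambda+BX)}{\det(zI-\Lambda)}\,\det A(z).
\]
Let $\Omega$ be a disk or an annulus centered at $0$, and
$A(z)=\sum_iz^iA_i$. Then $A(z)X(zI-\Lambda)^{-1}$ is analytic if and only if
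$\sum_iA_iX\Lambda^i=0$. With
\[
P_i=\sum_{j\ge0}A_{i+j+1}X\Lambda^j,\quad
Q_i=\sum_{j\ge0}M^jYA_{i+j+1},\quad
V_i=\sum_{j\ge0}M^jYP_{i+j+1},
\]
the pairs are compatible if and only if $\sum_iM^iYP_i=0$, and in that case
$\wt A(z)$ has the coefficients $\wt A_i=A_i+P_iB+CQ_i+CV_iB$.
\end{thm}
\begin{proof}
Put $P=AX(zI-\Lambda)^{-1}$, $Q=(zI-M)^{-1}YA$ and $V=(zI-M)^{-1}YP$. Then
$\wt A=A+PB+CQ+CVB$, which gives the first claim. The determinant formula
follows from $\det(I+U_1U_2)=\det(I+U_2U_1)$. Next,
\[
P=\sum_iA_iX(z^iI-\Lambda^i)(zI-\Lambda)^{-1}
+\Big(\sum_iA_iX\Lambda^i\Big)(zI-\Lambda)^{-1}.
\]
The terms of the first series have no poles in $\Omega$. The series converges
locally uniformly away from the eigenvalues of $\Lambda$, hence in all of
$\Omega$ by the maximum principle. The last term is analytic in $\Omega$ only
if it is zero. The same argument applies to $V$. Finally, expanding the
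resolvents in powers of $z^{-1}$ shows that $P_i,Q_i,V_i$ are the coefficients
of $P,Q,V$.
\end{proof}

Compatibility is automatic if $\Lambda$ and $M$ have no common eigenvalue,
since a pole of $V=QX(zI-\Lambda)^{-1}$ must be an eigenvalue of both. For a
right eigenvector $u$ and a left eigenvector $v^*$ of the same eigenvalue
$\lambda$, it means $v^*A'(\lambda)u=0$. Since $E(\infty)=F(\infty)=I$, a
matrix (Laurent) polynomial keeps its degree and its leading coefficient.

Observe that \eqref{eq:shift} includes every rational $F$ with $F(\infty)=I$
and poles in $\Omega$ such that $AF$ is analytic. Indeed, a minimal
realization of $F$ has the form \eqref{eq:shift}, with
$(zI-\Lambda)U_1+BU_2=I$ for some polynomial matrices $U_1,U_2$. Hence
$AX(zI-\Lambda)^{-1}=AXU_1+(AF-A)U_2$ is analytic.

\subsection{Polynomial fractions and Jordan chains}
The \emph{indices} $k_1\ge\cdots\ge k_n\ge0$ of an observable pair
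$(X,\Lambda)$ are defined as follows: the number of $i$ with $k_i>j$ is the
rank gained by appending the rows of $X\Lambda^j$ to those of
$X,\ldots,X\Lambda^{j-1}$. They add up to $m$. We need these standard facts
\cite[Chapter 6]{kailath}.

\begin{thm}\label{th:mfd}
Let $(X,\Lambda)$ be observable, with indices $k$. There are polynomial
matrices $D,N$ such that $X(zI-\Lambda)^{-1}=D^{-1}N$, the matrix $[D,N]$ has
a polynomial right inverse, and $z^{-k}D$ is biproper. For any such $D,N$, the
matrices $D$ and $zI-\Lambda$ have the same elementary divisors, and
$x\mapsto Nx$ is a bijection from $\C^m$ onto the polynomial vectors $f$ with
$z^{-k}f$ strictly proper.
\end{thm}

Fix compatible pairs, and let $k$ and $h$ be the indices of $(X,\Lambda)$ and
$(Y^\top,M^\top)$. Theorem \ref{th:mfd} gives
\[
X(zI-\Lambda)^{-1}=D_r^{-1}N_r,\qquad (zI-M)^{-1}Y=N_lD_l^{-1},
\]
with $z^{-k}D_r$ and $z^{-h}D_l^\top$ biproper. The right inverse of
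$[D_r,N_r]$ gives $D_r^{-1}=U_1+X(zI-\Lambda)^{-1}U_2$ with $U_1,U_2$
polynomial, and similarly for $D_l^{-1}$. Therefore the \emph{core}
\[
K(z)=D_l(z)^{-1}A(z)D_r(z)^{-1}
\]
is analytic in $\Omega$. It carries the eigenvalues that are not moved, and
\begin{equation}\label{eq:core}
\wt A=\wt D_lK\wt D_r,\qquad \wt D_r=D_r+N_rB,\qquad \wt D_l=D_l+CN_l.
\end{equation}
Since $FX=X(zI-\Lambda)^{-1}(zI-\Lambda+BX)$ and $\wt D_r=D_rF$, we have
\begin{equation}\label{eq:newfrac}
X(zI-\Lambda+BX)^{-1}=\wt D_r^{-1}N_r.
\end{equation}
The pair $(X,\Lambda-BX)$ is observable with indices $k$, the matrix
$[\wt D_r,N_r]$ has a polynomial right inverse, and $z^{-k}\wt D_r$ is
biproper. Thus $\wt D_r$ has the elementary divisors of $zI-(\Lambda-BX)$.

Let $Z\subset\Omega$ be finite. A \emph{Jordan pair} on $Z$ is a right pair
$(\mathcal X,\mathcal J)$ such that $\mathcal J$ has its eigenvalues in $Z$
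and its order is the number of zeros of $\det A(z)$ in $Z$, counted with
multiplicity. Canonical systems of Jordan chains provide one
\cite[Chapter 1]{bgr}. The next result reduces the Jordan structure after a
right shift to that of a constant matrix. A left shift is handled by
transposition.

\begin{thm}\label{th:chains}
Let $(X,\Lambda)$ be a right pair, and let $(\mathcal X,\mathcal J)$ be a
Jordan pair on a finite set $Z\subset\Omega$ containing the eigenvalues of
$\Lambda$. There is a matrix $\Pi$ with $\mathcal X\Pi=X$ and
$\mathcal J\Pi=\Pi\Lambda$ such that the following holds for every $B$, with
$\wt{\mathcal J}=\mathcal J-\Pi B\mathcal X$. The Jordan chains of $AF$ at
$\mu\in Z$ are exactly the images under $\mathcal X$ of the Jordan chains of
$\wt{\mathcal J}$ at $\mu$. The nonzero partial multiplicities of $AF$ at
$\mu$ are the sizes of the Jordan blocks of $\wt{\mathcal J}$ at $\mu$.
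\end{thm}
\begin{proof}
Write $\mathcal X(zI-\mathcal J)^{-1}=\mathcal D^{-1}\mathcal N$ as in Theorem
\ref{th:mfd}. Then $A=\mathcal K\mathcal D$ with $\mathcal K$ analytic, and a
count of zeros shows that $\mathcal K$ is a unit on $Z$. Hence
$\mathcal DX(zI-\Lambda)^{-1}$ is a polynomial. By Theorem \ref{th:mfd} it
equals $\mathcal N\Pi$ for a constant $\Pi$. Thus
$X\Lambda^j=\mathcal X\mathcal J^j\Pi$ for all $j\ge0$, and observability
gives $\mathcal J\Pi=\Pi\Lambda$. Moreover
$F=I+\mathcal X(zI-\mathcal J)^{-1}\Pi B$. By \eqref{eq:core} and
\eqref{eq:newfrac}, $AF=\mathcal K\wt{\mathcal D}$ with
$\wt{\mathcal D}^{-1}\mathcal N=\mathcal X(zI-\wt{\mathcal J})^{-1}$. This
proves the claim on partial multiplicities.

Vectors $f_0\ne0,f_1,\ldots,f_p$ form a Jordan chain of $AF$ at $\mu$ if and
only if $AFf$ is analytic at $\mu$, where $f=\sum_jf_j(z-\mu)^{j-p-1}$. This
means that $\wt{\mathcal D}f$ is a polynomial, that is, by Theorem
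\ref{th:mfd}, that $f=\mathcal X(zI-\wt{\mathcal J})^{-1}x$ for some $x$. By
observability, a function of the latter form has $\mu$ as its only pole, of
order $p+1$, exactly when
$(\wt{\mathcal J}-\mu I)^{p+1}x=0\ne(\wt{\mathcal J}-\mu I)^px$. Its
coefficients are then $f_j=\mathcal X(\wt{\mathcal J}-\mu I)^{p-j}x$.
\end{proof}

\section{Majorization and prescribed zeros and poles}\label{sec:maj}
For $x,y\in\mathbb Z^n$ we write $x\preceq y$ if
$x_1+\cdots+x_j\le y_1+\cdots+y_j$ for all $j$, with equality for $j=n$. The
entries are \emph{not} sorted before the comparison. We put
$\rev x=(x_n,\ldots,x_1)$. A \emph{step} replaces two consecutive entries
$c_i<c_{i+1}$ of a vector with $c_i+1$ and $c_{i+1}-1$.

\begin{thm}\label{th:hull}
For $c\in\mathbb Z^n$ there is a least nonincreasing integer vector
$\langle c\rangle$ such that $c\preceq\langle c\rangle$. It is reached from
$c$ by finitely many steps. In particular, $\langle c\rangle=0$ if and only if
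$c\preceq0$.
\end{thm}
\begin{proof}
Let $b\succeq c$ be a nonincreasing integer vector; the sorted $c$ is an
example. Let $\beta_j$ and $\gamma_j$ be the partial sums of $b$ and $c$. If
$c_i<c_{i+1}$, then
$2\beta_i\ge\beta_{i-1}+\beta_{i+1}\ge\gamma_{i-1}+\gamma_{i+1}>2\gamma_i$, so
$\beta_i\ge\gamma_i+1$. A step adds $1$ to $\gamma_i$ and changes no other
partial sum. Hence the steps stay below every such $b$, and they must end at a
nonincreasing vector.
\end{proof}

Fix a nonempty finite set $Z\subset\C$ and an integer $\nu\ge1$. The
\emph{jet} of a function analytic on $Z$ is the list of its Taylor polynomials
of degree $\nu-1$ at the points of $Z$. Let $\mathcal G$ be the set of jets of
$n\times n$ units on $Z$. It is a Zariski-open subset of a vector space, and
products and inverses are regular maps on it. We represent its elements by
polynomial matrices.

For $\mu\in Z$ let $e(\mu)\in\mathbb Z^n$ be nonincreasing, with
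$e_1(\mu)-e_n(\mu)<\nu$, and put
\[
\Theta=\diag(\theta_1,\ldots,\theta_n),\qquad
\theta_i=\prod_{\mu\in Z}(z-\mu)^{e_i(\mu)}.
\]
Each $\theta_i/\theta_{i+1}$ is a polynomial. If $G_1$ and $G$ have the same
jet, then $\Theta^{-1}G_1G^{-1}\Theta$ is a unit on $Z$. So the conditions
below depend only on the jet of $G$.

\begin{thm}\label{th:generic}
Let $a\in\mathbb Z^n$ be nonincreasing and $c=a-\sum_{\mu\in Z}e(\mu)$. For
each $G\in\mathcal G$ there is a unique nonincreasing integer vector $b=b(G)$
for which some rational $n\times n$ matrix $R$ satisfies
\begin{enumerate}
\item[(R1)] $R$ is a unit on $\C\setminus Z$;
\item[(R2)] $\Theta^{-1}GR$ is a unit on $Z$;
\item[(R3)] $z^{-a}Rz^{b}$ is biproper.
\end{enumerate}
Moreover $b(G)\succeq\langle c\rangle$, and the set where equality holds is
nonempty and Zariski-open in $\mathcal G$.
\end{thm}
\begin{proof}
\emph{Existence and uniqueness.} Let $\mathcal M$ be the $\C[z]$-module of
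rational vectors $f$ such that $f$ is analytic on $\C\setminus Z$ and
$\Theta^{-1}Gf$ is analytic on $Z$. We have
$\theta_1\C[z]^n\subseteq\mathcal M\subseteq\theta_n\C[z]^n$, so $\mathcal M$
is free of rank $n$. Let the columns of $R$ be a basis. The columns of
$\theta_1I$ and of $\adj(G)\Theta$ lie in $\mathcal M$, so both matrices are
polynomial right multiples of $R$. This gives (R1) and (R2), respectively.
Conversely, any $R$ satisfying (R1) and (R2) is a basis. Column reduction of
$z^{-a}R$ by a unimodular right factor gives (R3).

By (R3), a vector $f=Rp$ with $p$ polynomial satisfies $\deg(z^{-a}f)\le j$ if
and only if $\deg p_i\le b_i+j$ for all $i$. Thus
\begin{equation}\label{eq:dim}
d_j(G):=\dim\{f\in\mathcal M:\ \deg(z^{-a}f)\le j\}=\sum_i\max(b_i+j+1,0),
\end{equation}
and these numbers determine $b$.

\emph{Lower bound.} Choose a nonzero $j\times j$ minor from the first $j$
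columns of $R^{-1}$. By (R3), its degree is at most $\sum_{i\le j}(b_i-a_i)$.
By (R1), (R2) and the Cauchy--Binet formula, its product with
$\theta_1\cdots\theta_j$ is a polynomial. Hence
$\sum_{i\le j}b_i\ge\sum_{i\le j}c_i$. For $j=n$ equality holds, because
$\det R/\det\Theta$ is constant. So $b\succeq c$, and $b\succeq\langle c\rangle$
by Theorem \ref{th:hull}.

\emph{Attainment.} Put $b^*=\langle c\rangle$. We first find a biproper
$\Gamma$ and a unimodular polynomial matrix $V$ such that
\begin{equation}\label{eq:tri}
\Delta=\Gamma z^{-b^*}V\ \hbox{ is upper triangular},\qquad
\deg\Delta_{ii}=-c_i\quad(1\le i\le n).
\end{equation}
We use induction on the number of steps from $c$ to $b^*$; the case $c=b^*$ is
trivial. Let the first step, at position $i$, lead to $c'$, and let $\Delta$
satisfy \eqref{eq:tri} for $c'$. Then $\deg\Delta_{ii}=-c_i-1$ and
$\deg\Delta_{i+1,i+1}=-c_{i+1}+1\le-c_i$. Subtract a polynomial multiple of
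column $i$ from column $i+1$ so that $\deg\Delta_{i,i+1}<\deg\Delta_{ii}$.
Then replace these columns $\delta_i,\delta_{i+1}$ with
$z\delta_i+\delta_{i+1},\delta_i$. Now the entry $(i,i)$ has degree $-c_i$.
The only nonzero entry below the diagonal is $(i+1,i)$, of degree at most
$-c_i$, and we remove it by subtracting a proper multiple of row $i$ from row
$i+1$. The degree of the determinant has not changed, so the entry
$(i+1,i+1)$ has degree $-c_{i+1}$. This proves \eqref{eq:tri}.

The matrix $z^a\Delta\Theta^{-1}$ is upper triangular, with diagonal entries
of degree $0$. For $j=2,\ldots,n$ and $i=j-1,\ldots,1$, subtract a polynomial
multiple of column $i$ from column $j$ to make the entry $(i,j)$ proper. We
obtain $z^a\Delta\Theta^{-1}=\Gamma_1G_0$, where $\Gamma_1$ is upper
triangular and biproper, and $G_0$ is a unit upper triangular polynomial
matrix. Since $a$ is nonincreasing, $\Gamma_2=z^{-a}\Gamma_1z^a$ is also
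biproper. Hence
\[
z^{-a}(G_0\Theta V^{-1})z^{b^*}=\Gamma_2^{-1}\Gamma .
\]
So $R=G_0\Theta V^{-1}$ satisfies (R1)--(R3) with $G=G_0^{-1}$ and $b=b^*$.

\emph{Openness.} Consider the vectors $f\in\theta_n\C[z]^n$ with
$\deg(z^{-a}f)\le j$, and the linear map sending $f$ to the principal parts of
$\Theta^{-1}Gf$ on $Z$. This map depends linearly on $G$, and its kernel has
dimension $d_j(G)$. Let $d_j^*$ be the value of \eqref{eq:dim} for $b^*$. Then
$d_j(G)\le d_j^*$ is a Zariski-open condition. For $j=-b_i^*-1$ it implies
\[
\sum_{p\le i}(b_p-b_i^*)\le d_j(G)\le d_j^*=\sum_{p\le i}(b_p^*-b_i^*).
\]
Since $b\succeq b^*$, these $n$ conditions together are equivalent to $b=b^*$.
\end{proof}

\section{Brauer's theorem and partial indices}\label{sec:main}
Let $\T$ be the unit circle. A \emph{plus factor} is a unit on $|z|\le1$, and
a \emph{minus factor} is a unit on $|z|\ge1$, including $\infty$. Every unit
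$W$ on $\T$ has a Wiener--Hopf factorization $W=W_+z^\kappa W_-$, with a plus
factor $W_+$, a minus factor $W_-$, and a unique nonincreasing integer vector
$\kappa=\kappa^+(W)$ of partial indices \cite{cg}. Their sum is the winding
number of $\det W$. We put $\kappa^-(W)=\kappa^+(W^\top)$; these are the
indices when the minus factor comes first. Thus $W(z)$ has a canonical
factorization if and only if $\kappa^+(W)=0$, and $W(z^{-1})$ has one if and
only if $\kappa^-(W)=0$. We write $\alpha(W,\mu)$ for the nonincreasing vector
of the $n$ partial multiplicities of $W$ at $\mu$, zeros included.

Fix compatible pairs, with indices $k,h$ and core $K$. Let
$S\in\C^{m\times m}$ and $T\in\C^{\ell\times\ell}$. A shift has \emph{type}
$(S,T)$ if $\Lambda-BX$ is similar to $S$ and $M-YC$ is similar to $T$. We
assume that $S$ and $T$ have at most $n$ Jordan blocks for each eigenvalue,
as observability requires. Let $s(\mu)\in\mathbb Z^n$ list the sizes of the
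Jordan blocks of $S$ at $\mu$ in nonincreasing order, padded with zeros, and
put
\[
s=\sum_\mu s(\mu),\qquad s_\ins=\sum_{|\mu|<1}s(\mu),\qquad
s_\out=\sum_{|\mu|>1}s(\mu).
\]
Define $t(\mu),t,t_\ins,t_\out$ from $T$ in the same way.

For the statements on factorizations we assume:
\begin{enumerate}
\item[(H)] $\T\subset\Omega$, and none of $K(z)$, $S$, $T$ has an eigenvalue
on $\T$.
\end{enumerate}
By \eqref{eq:core}, this says exactly that the shifts of type $(S,T)$ are
units on $\T$. It allows $A(z)$ to be singular on $\T$. Under (H) we put
\[
a^+=\kappa^+(Kz^k),\qquad a^-=\kappa^-(z^hK).
\]
These vectors do not depend on $S$, $T$, $B$ or $C$. By \eqref{eq:core}, $a^+$
is the vector $\kappa^+(\wt A)$ of any shift that sends the right pair inside
the circle and the left pair outside. Similarly, $a^-$ is the vector
$\kappa^-(\wt A)$ of any shift that does the opposite.

We can now state the main result. Part 1 is Rosenbrock's theorem
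\cite{rosenbrock}, which we recover on the way.

\begin{thm}\label{th:main}
Let $(X,\Lambda)$ and $(M,Y)$ be compatible pairs for $A(z)$, and let $S,T$ be
as above.
\begin{enumerate}
\item Shifts of type $(S,T)$ exist if and only if $k\preceq s$ and
$h\preceq t$.
\item Every shift of type $(S,T)$ satisfies
\begin{equation}\label{eq:pm}
\alpha(\wt A,\mu)\preceq t(\mu)+\alpha(K,\mu)+s(\mu),\qquad\mu\in\Omega.
\end{equation}
\item Under {\rm (H)}, every shift of type $(S,T)$ satisfies
\begin{equation}\label{eq:ind}
\begin{split}
\kappa^+(\wt A)&\succeq\langle a^+-s_\out+\rev t_\ins\rangle,\\
\kappa^-(\wt A)&\succeq\langle a^--t_\out+\rev s_\ins\rangle.
\end{split}
\end{equation}
\item Among the pairs $(B,C)$ of type $(S,T)$ there is a dense subset on which
equality holds in \eqref{eq:pm} for all $\mu$ and, under {\rm (H)}, also in
both relations \eqref{eq:ind}.
\end{enumerate}
\end{thm}
\begin{proof}
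We may assume $m+\ell>0$. Let $Z$ be the set of eigenvalues of $S$ and $T$,
take $\nu=m+\ell+1$, and put
\[
\Psi=\prod_{\mu\in Z}(z-\mu)^{s(\mu)},\qquad
\Phi=\prod_{\mu\in Z}(z-\mu)^{t(\mu)}.
\]
These are diagonal polynomial matrices. We parametrize the shifts by an open
subset of $\mathcal G\times\mathcal G$. Each required equality is then studied
on the whole of $\mathcal G\times\mathcal G$, where it can be achieved without
regard to the others.

\emph{Parametrization.} Apply Theorem \ref{th:generic} with $a=k$ and
$\Theta=\Psi$, and let $\mathcal U_r=\{G:b(G)=0\}$. This set is nonempty if and
only if $k\preceq s$, and it is Zariski-open.

Let $G\in\mathcal U_r$. The matrix $R$ is polynomial, and $z^{-k}R$ is
biproper. After multiplying $R$ on the right by a constant, we may assume that
$z^{-k}(R-D_r)$ is strictly proper. By Theorem \ref{th:mfd},
$R=D_r+N_rB=\wt D_r$ for some $B$. By (R1) and (R2), $\wt D_r$ has the
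elementary divisors of $\Psi$, so $\Lambda-BX$ is similar to $S$. The
requirement that $\Psi^{-1}G(D_r+N_rB)$ have no poles is an $m\times m$ linear
system for each column of $B$. Its coefficients are linear in $G$, and it is
nonsingular because $d_{-1}(G)=0$. So $B=B(G)$ is continuous on
$\mathcal U_r$.

Conversely, let $\Lambda-BX$ be similar to $S$. The Smith form of $\wt D_r$
gives a unimodular $G$ such that $\Psi^{-1}G\wt D_r$ is unimodular. Then
$R=\wt D_r$ satisfies (R1)--(R3) with $b=0$. Hence $G\in\mathcal U_r$ and
$B=B(G)$.

The same argument for the transposed left pair gives a set $\mathcal U_l$ and
a map $H\mapsto C(H)$. This proves part 1. It also shows that
$(G,H)\mapsto(B(G),C(H))$ maps $\mathcal U_r\times\mathcal U_l$ continuously
onto the pairs of type $(S,T)$. The matrices $\wt D_r$ and $\wt D_l$ are units
on $\C\setminus Z$, and near $Z$
\begin{equation}\label{eq:local}
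\wt D_r=G^{-1}\Psi\cdot(\hbox{unit}),\qquad
\wt D_l=(\hbox{unit})\cdot\Phi H^{-\top}.
\end{equation}

\emph{Partial multiplicities.} For $\mu\in\Omega\setminus Z$, equality in
\eqref{eq:pm} follows from \eqref{eq:core}. Let $\mu\in Z\cap\Omega$, and
write $K=U_1\Delta U_2$, where $U_1,U_2$ are units at $\mu$ and
$\Delta=(z-\mu)^{\alpha(K,\mu)}$. By \eqref{eq:local}, $\wt A$ has the same
partial multiplicities at $\mu$ as
\[
\Phi P\Delta Q\Psi,\qquad P=H^{-\top}U_1,\quad Q=U_2G^{-1}.
\]
The sum of the last $j$ entries of $\alpha(\wt A,\mu)$ is the least order of
vanishing at $\mu$ of the $j\times j$ minors of this product. By the
Cauchy--Binet formula it is at least the sum $\sigma_j$ of the last $j$
entries of $t(\mu)+\alpha(K,\mu)+s(\mu)$, with equality for $j=n$. This proves
part 2.

The coefficient of $(z-\mu)^{\sigma_j}$ in the trailing principal $j\times j$
minor is a polynomial in the entries of $P(\mu)$ and $Q(\mu)$. It is nonzero
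when $P(\mu)=Q(\mu)=I$. Hence these coefficients, for $j=1,\ldots,n$, are all
nonzero on a nonempty Zariski-open set
$\mathcal V_\mu\subseteq\mathcal G\times\mathcal G$. Shifts with parameters in
$\mathcal V_\mu$ give equality in \eqref{eq:pm} at $\mu$.

\emph{Partial indices.} Assume (H), put $a=a^+$, and factor
$Kz^k=W_+z^aW_-$. Define $\Theta$ by
\[
e(\mu)=-\rev t(\mu)\quad(|\mu|<1),\qquad e(\mu)=s(\mu)\quad(|\mu|>1).
\]
These vectors are nonincreasing, and the vector $c$ of Theorem
\ref{th:generic} is $a^+-s_\out+\rev t_\ins$. Let $J$ be the permutation
matrix that reverses the order of the coordinates. Define $G'\in\mathcal G$ by
its jets at the points $\mu\in Z$:
\[
G'=JH^{-\top}W_+\quad(|\mu|<1),\qquad
G'=Gz^kW_-^{-1}z^{-a}\quad(|\mu|>1).
\]
The map $(G,H)\mapsto G'$ from $\mathcal G\times\mathcal G$ to $\mathcal G$ is
regular and onto. Let $b=b(G')$ and $R$ be given by Theorem \ref{th:generic}.
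For $(G,H)\in\mathcal U_r\times\mathcal U_l$, equation \eqref{eq:core} gives
\begin{equation}\label{eq:factors}
\wt A=\big(\wt D_lW_+R\big)\;z^b\;
\big(z^{-b}R^{-1}z^aW_-z^{-k}\wt D_r\big).
\end{equation}

We claim that \eqref{eq:factors} is a Wiener--Hopf factorization. At a point
$\mu\in Z$ with $|\mu|<1$, the matrix $\Theta^{-1}$ is $J\Phi J$ times a
diagonal unit. So, by (R2), $\Phi H^{-\top}W_+R$ is a unit at $\mu$, and by
\eqref{eq:local} so is $\wt D_lW_+R$. At the other points of the closed disk,
each of its three factors is a unit. At a point $\mu\in Z$ with $|\mu|>1$,
(R2) and \eqref{eq:local} show in the same way that
$\wt D_r^{-1}z^kW_-^{-1}z^{-a}R$ is a unit. Hence so is the last bracket of
\eqref{eq:factors}. At the other finite points with $|z|\ge1$, each factor in
that bracket is a unit. At infinity it is the product of the units
$(z^{-a}Rz^b)^{-1}$, $W_-$ and $z^{-k}\wt D_r$. This proves the claim.

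Thus $\kappa^+(\wt A)=b(G')\succeq\langle c\rangle$. The condition
$b(G')=\langle c\rangle$ defines a nonempty Zariski-open set
$\mathcal V_+\subseteq\mathcal G\times\mathcal G$. Now apply the same argument
to $\wt A^\top=\wt D_r^\top K^\top\wt D_l^\top$, which exchanges $(G,S,k)$
with $(H,T,h)$. This gives the second relation in \eqref{eq:ind} and a
corresponding set $\mathcal V_-$, and proves part 3.

\emph{Simultaneous equality.} Suppose that shifts of type $(S,T)$ exist. The
sets $\mathcal U_r\times\mathcal U_l$, $\mathcal V_\mu$ and, under (H),
$\mathcal V_\pm$ are finitely many nonempty Zariski-open subsets of one vector
space. Their intersection is therefore dense in
$\mathcal U_r\times\mathcal U_l$ in the usual topology. Its image under
$(G,H)\mapsto(B(G),C(H))$ is the dense set required in part 4.
\end{proof}

Observe that the proof is constructive. Choose $G$ and $H$ at random, and
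solve linear systems of sizes $m$ and $\ell$ for $B$ and $C$. If the
conditions of part 1 hold, then with probability one this gives a shift with
all the equalities. For every shift, \eqref{eq:factors} expresses the
Wiener--Hopf factors through those of $Kz^k$, which is fixed, and rational
matrices.

We deduce the conditions for canonical factorizations.

\begin{thm}\label{th:can}
Assume {\rm (H)}. There is a shift of type $(S,T)$ such that $\wt A(z)$ and
$\wt A(z^{-1})$ both have a canonical factorization if and only if
\begin{equation}\label{eq:four}
k\preceq s,\qquad h\preceq t,\qquad
a^+\preceq s_\out-\rev t_\ins,\qquad a^-\preceq t_\out-\rev s_\ins.
\end{equation}
Suppose instead that only the eigenvalues of $S$ and $T$ are prescribed, with
their algebraic multiplicities. Let $m_\ins,m_\out$ and $\ell_\ins,\ell_\out$
count those inside and outside $\T$, and let $w$ be the winding number of
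$\det K$. Then such a shift exists if and only if
\begin{equation}\label{eq:three}
w+m_\ins+\ell_\ins=0,\qquad \sum_i\max(a_i^+,0)\le m_\out,\qquad
\sum_i\max(a_i^-,0)\le\ell_\out.
\end{equation}
\end{thm}
\begin{proof}
The first claim follows from Theorems \ref{th:main} and \ref{th:hull}. The
entries of $a^+$ add up to $w+m$, and those of $a^-$ to $w+\ell$. So equality
of the total sums in the last two relations of \eqref{eq:four} is the first
condition of \eqref{eq:three}. The partial sums of their right-hand sides are
at most $m_\out$ and $\ell_\out$, respectively. Hence \eqref{eq:three} is
necessary. Conversely, take $S$ and $T$ with one Jordan block for each
eigenvalue. Then $s=(m,0,\ldots,0)$ and $t=(\ell,0,\ldots,0)$, and the partial
sums just mentioned equal $m_\out$ and $\ell_\out$ for $1\le j<n$. So
\eqref{eq:three} implies \eqref{eq:four}.
\end{proof}

\section{Special cases and applications}\label{sec:appl}
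\subsection{Eigenvalues on the unit circle}
Let $\T\subset\Omega$, and let $A(z)=\sum_iz^iA_i$ be the Laurent expansion on
$\T$. Take a Jordan pair $(X,\Lambda)$ on the set of all eigenvalues lying on
$\T$, and no left pair. Then $K=AD_r^{-1}$ is a unit on $\T$. As before, $m$
is the order of the pair and $w$ is the winding number of $\det K$.

\begin{thm}\label{th:circle}
The following conditions are equivalent.
\begin{enumerate}
\item For some right shift based on $(X,\Lambda)$, both $\wt A(z)$ and
$\wt A(z^{-1})$ have a canonical factorization.
\item Neither of the block Toeplitz matrices $(A_{j-i})_{i,j\ge0}$ and
$(A_{i-j})_{i,j\ge0}$ has a nonzero left null vector in $\ell^2$.
\item We have $0\le-w\le m$. Moreover, for every list of $m$ points of
$\C\setminus\T$, exactly $-w$ of which are inside $\T$, there is a shift as in
condition 1 that replaces the eigenvalues of $\Lambda$ with these points.
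\end{enumerate}
\end{thm}
\begin{proof}
For $\ell=0$, the conditions \eqref{eq:three} say that $m_\ins=-w$ and
\begin{equation}\label{eq:signs}
a_i^+\ge0\ge a_i^-,\qquad i=1,\ldots,n.
\end{equation}
Indeed, if $m_\ins=-w$, then $m_\out=\sum_ia_i^+$. Also, \eqref{eq:signs}
implies $w\le0\le w+m$. So conditions 1 and 3 are both equivalent to
\eqref{eq:signs}.

Let $H_+^2$ and $H_-^2$ be the spaces of row vectors in $L^2(\T)$ whose
Fourier series contain only nonnegative and only negative powers,
respectively. Left null vectors of the first Toeplitz matrix correspond to
$g\in H_+^2$ with $gA\in H_-^2$. Those of the second correspond to
$g\in H_-^2$ with $gA\in H_+^2$.

We use the following fact. Let $L$ be analytic for $|z|\ge1$ and invertible
for $|z|>1$, with $\infty$ included in both cases. Then, for $y\in L^2(\T)$,
\begin{equation}\label{eq:outer}
yL\in H_-^2\quad\Longleftrightarrow\quad y\in H_-^2.
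\end{equation}
The implication from right to left is clear. For the other one, write $\det L$
as $z^{-d}p(z)$ times a scalar minus factor, where $p$ is a polynomial of
degree $d$ with all its zeros on $\T$. If $yL\in H_-^2$, multiplication by
$\adj L$ gives $yp\in z^dH_-^2$. Let $y_+$ be the component of $y$ in $H_+^2$.
Then $y_+p\in H_+^2\cap z^dH_-^2$, so it is a polynomial of degree less than
$d$. Since $y_+\in L^2(\T)$, this polynomial is divisible by $p$. Hence
$y_+=0$.

Now $A=W_+z^{a^+}(W_-z^{-k}D_r)$, and \eqref{eq:outer} applies to the factor
in brackets. So $gA\in H_-^2$ if and only if $gW_+z^{a^+}\in H_-^2$. This has
a nonzero solution $g\in H_+^2$ exactly when some $a_i^+$ is negative.
Likewise, $A=V_-z^{a^-}(V_+D_r)$ with a minus factor $V_-$ and a plus factor
$V_+$. By the version of \eqref{eq:outer} with the two sides of $\T$
exchanged, $gA\in H_+^2$ if and only if $gV_-z^{a^-}\in H_+^2$. This has a
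nonzero solution $g\in H_-^2$ exactly when some $a_i^-$ is positive. Thus
condition 2 is equivalent to \eqref{eq:signs}.
\end{proof}

Here are two situations in which the condition holds.

\begin{thm}\label{th:markov}
Let $A(z)$ be analytic near $\T$, with $\det A(z)\not\equiv0$. The conditions
of Theorem \ref{th:circle} hold in each of the following cases.
\begin{enumerate}
\item Each of $A(z)$ and $A(z^{-1})$ has a weak canonical factorization
$U(z)L(z^{-1})$, with $U,L$ analytic for $|z|\le1$ and invertible for $|z|<1$.
\item $A(z)=I-P(z)$, where $P(z)=\sum_{i\in\mathbb Z}z^iP_i$ has nonnegative
coefficients and $P(1)$ is stochastic and irreducible.
\end{enumerate}
\end{thm}
\begin{proof}
In the first case, let $g\in H_+^2$ and $gA\in H_-^2$. By \eqref{eq:outer},
$gU\in H_-^2\cap H_+^2$, so $g=0$. The second Toeplitz matrix is the first one
for $A(z^{-1})$.

In the second case, let $\pi>0$ be the stationary vector of $P(1)=(p_{ij})$,
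and give row vectors the norm $\|x\|^2=\sum_j|x_j|^2/\pi_j$. For $z\in\T$, the
Cauchy--Schwarz inequality gives
\[
|(xP(z))_j|^2\le\Big(\sum_i|x_i|p_{ij}\Big)^2
\le\pi_j\sum_i|x_i|^2p_{ij}/\pi_i,
\]
so $\|xP(z)\|\le\|x\|$. If $g$ corresponds to a left null vector of either
Toeplitz matrix, then $g$ and $gA$ are orthogonal in the associated space
$L^2(\T)$. Hence $\|g\|^2\ge\|gP\|^2=\|g\|^2+\|gA\|^2$. So $gA=0$, and $g=0$
because $\det A\not\equiv0$.
\end{proof}

Observe that, for a null recurrent QBD, a single right shift based on the
whole Jordan chain at $1$ can be used in place of the double shift of
\cite{blm}. If there are other eigenvalues on $\T$, they are included in the
same pair.

\subsection{Shifts inside the unit disk}
We return to the setting of \cite[Section 4]{bm}. Assume that $\T\subset\Omega$
and $A=W_+W_-=V_-V_+$, with plus factors $W_+$, $V_+=\sum_{i\ge0}z^iV_i$ and
minus factors $W_-,V_-$. Consider right shifts for which the eigenvalues of
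$\Lambda$ and $S$ lie in the open unit disk. Then $F$ is a minus factor, so
$\wt A(z)$ always has a canonical factorization.

\begin{thm}\label{th:inside}
In this setting, put $\wh X=\sum_{i\ge0}V_iX\Lambda^i$. The pair
$(\wh X,\Lambda)$ is observable; let $\wh k$ be its indices. If $k\preceq s$,
the least value of $\kappa^-(\wt A)$ over the shifts with $\Lambda-BX$ similar
to $S$ is $\langle\rev(s-\wh k)\rangle$. In particular, $\wt A(z^{-1})$ has a
canonical factorization for one of these shifts if and only if
$\wh k\preceq s$.
\end{thm}
\begin{proof}
If $\Lambda x=\lambda x$ with $x\ne0$, then $\wh Xx=V_+(\lambda)Xx\ne0$. So
the pair is observable. Let $\wh D$ be its denominator from Theorem
\ref{th:mfd}. The function $(V_+X-\wh X)(zI-\Lambda)^{-1}$ is analytic on the
closed disk. Hence so is $\wh DV_+X(zI-\Lambda)^{-1}$, and therefore so is
$\wh V=\wh DV_+D_r^{-1}$. Since $\det\wh D/\det D_r$ is constant, $\wh V$ is a
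plus factor. Now $K=V_-(z^{-\wh k}\wh D)^{-1}z^{-\wh k}\wh V$, so
$a^-=-\rev\wh k$. Apply Theorem \ref{th:main}.
\end{proof}

As an example, consider
\[
A(z)=\begin{bmatrix}1-\frac1{4z^2}&0\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\z&1\end{bmatrix}
=\begin{bmatrix}1&0\\z&1\end{bmatrix}
\begin{bmatrix}1-\frac1{4z^2}&0\\\frac1{4z}&1\end{bmatrix},\qquad
X=\begin{bmatrix}1&1\\-\frac12&\frac12\end{bmatrix},
\]
with $\Lambda=\diag(\frac12,-\frac12)$. Here
$\wh X=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$, $k=(1,1)$
and $\wh k=(2,0)$. The shift with $S=0$ gives
$\wt A(z)=\left[\begin{smallmatrix}1&-1/z\\z&0\end{smallmatrix}\right]$, with
$\kappa^-(\wt A)=(1,-1)$, as the theorem predicts. If the two eigenvalues are
instead sent to one Jordan block at $0$, a suitable shift keeps both canonical
factorizations. So the Jordan form of $S$ matters, and not only its
eigenvalues.

For the shift of Theorem \ref{th:bm} the good choices of $v$ can be written
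down, in the spirit of \cite{br}.

\begin{thm}\label{th:one}
Let $A=V_-V_+$ as above, and let $F=I+\frac{\lambda-\mu}{z-\lambda}uv^*$ be as
in Theorem \ref{th:bm}, with $|\lambda|,|\mu|<1$ and $\lambda\ne\mu$. Then
$\wt A(z^{-1})$ has a canonical factorization if and only if
\[
\gamma:=v^*V_+(\mu)^{-1}V_+(\lambda)u\ne0.
\]
In that case $V_-\wh F$ is a minus factor, $\wh F^{-1}V_+F$ is a plus factor,
and their product is $\wt A$, where
\[
\wh F=I+\frac{\lambda-\mu}{z-\lambda}\wh Q,\qquad
\wh Q=\gamma^{-1}V_+(\lambda)uv^*V_+(\mu)^{-1}.
\]
\end{thm}
\begin{proof}
We have $F^{-1}=I-\frac{\lambda-\mu}{z-\mu}uv^*$. If $\gamma\ne0$, then
$\wh Q$ is a rank-one projection, and the same formula holds for $\wh F^{-1}$
with $\wh Q$ in place of $uv^*$. The residues of $\wh F^{-1}V_+F$ at $\lambda$
and $\mu$ are multiples of $(I-\wh Q)V_+(\lambda)uv^*=0$ and
$\wh QV_+(\mu)(I-uv^*)=0$. Its determinant is $\det V_+$, so it is a plus
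factor. Clearly $V_-\wh F$ is a minus factor.

If $\gamma=0$, then $f=(z-\lambda)^{-1}F^{-1}V_+^{-1}V_+(\lambda)u$ is nonzero
and analytic on the closed disk. The function
$\wt Af=(z-\lambda)^{-1}V_-V_+(\lambda)u$ is analytic for $|z|\ge1$ and
vanishes at $\infty$. By Liouville's theorem, $\wt A$ cannot be a minus factor
times a plus factor.
\end{proof}

For $A(z)=z^{-1}A_{-1}+A_0+zA_1$ we may take $V_+=I-zG_-$, in the notation of
\cite{bm}. The condition becomes
\[
(\lambda-\mu)\,v^*G_-(I-\mu G_-)^{-1}u\ne1.
\]
Theorem 4.3 of the arXiv version of \cite{bm} has the condition
$(\lambda-\mu)v^*G_-u\ne1$ instead. The two agree for $\mu=0$, but the latter
is not sufficient in general. Take
\[
A(z)=\big(1-\tfrac1{2z}\big)\diag\big(1,1-\tfrac z2\big),\quad
\lambda=\tfrac12,\quad\mu=-\tfrac14,\quad u=(1,1)^\top,\quad v=(-2,3)^\top.
\]
Then $G_-=\diag(0,\frac12)$ and $(\lambda-\mu)v^*G_-u=\frac98$, while
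$\gamma=0$.

\subsection{Shifts to infinity}
An infinite target is reduced to a finite one by a change of variable. Choose
$\omega$ with $|\omega|>1$ that is not an eigenvalue of $\Lambda$ or $M$, and
put $z=\phi(y)=(\omega y+1)/(y+\bar\omega)$. With
$\Lambda'=(\omega I-\Lambda)^{-1}(\bar\omega\Lambda-I)$ we have
\[
(\phi(y)I-\Lambda)^{-1}=(y+\bar\omega)(yI-\Lambda')^{-1}(\omega I-\Lambda)^{-1}.
\]
So $(X,\Lambda')$ is a right pair for $A(\phi(y))$ on
$\phi^{-1}(\Omega\setminus\{\omega\})$. The left pair is transformed in the
same way, and compatibility is kept. Since $\phi$ maps the unit disk onto
itself, it does not change partial indices. Theorem \ref{th:main}, applied to
$A(\phi(y))$, then covers the target $z=\infty$, which is the finite point
$y=-\bar\omega$. In the variable $z$, the multipliers are normalized by
$E(\omega)=F(\omega)=I$.

\section{Conclusions and open questions}
For compatible pairs and an attainable Jordan form of the new eigenvalues, we
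have found the largest partial multiplicities of the shifted function and,
when it is invertible on the unit circle, its least partial indices. One shift
attains all of them. This decides when a shift can make both factorizations
canonical.

We have not listed all the non-extremal index vectors that special shifts can
produce. Nor have we listed all the Jordan structures that occur when a new
eigenvalue meets one that was not moved, although Theorem \ref{th:chains}
computes them for any given one-sided shift. It would also be useful to know
which of the shifts in part 4 of Theorem \ref{th:main} gives the best
conditioned factors.

\end{document}
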